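\documentclass[10pt,letterpaper,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb,amsfonts,dsfont}
\usepackage{hyperref}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Trunc}{\mathrm{Trunc}}

\begin{document}

\title{Distributed Nonparametric Estimation:\\ a Short Proof for All Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m$ terminals, each of which holds $n$ independent samples and sends $l$ bits toward the estimation of a function in a Sobolev ball.
Yuan, Guo and Huang determined the minimax rate of this problem for all $(m,n,l)$, up to logarithmic factors.
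Their proof distinguishes five regimes and imports a family of distribution estimation protocols from another paper.
We give a short, self-contained proof under the same assumptions.
For the upper bound, the terminals repeatedly correct a public estimate by quantized residuals, and the analysis is a single linear recursion.
For the lower bound, we follow a posterior mean from one message to the next, and control its increments by a single moment generating function.
Both arguments lead to the same formula, which contains all five regimes.
\end{abstract}

\section{Introduction}

When samples are scattered over many terminals, the accuracy of a nonparametric estimate depends on how many bits leave each terminal.
This dependence is sensitive to the local sample size.
With few samples per terminal, an extra bit can reduce the error by a constant factor, whereas with many samples the error is polynomial in the number of bits.

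Yuan, Guo and Huang~\cite{YGH25} described the whole transition, for a model that covers density estimation and several regression problems.
Their main theorem says that $m$ terminals with $n$ samples and $l$ bits each are worth $N_{ess}$ centralized samples, up to logarithmic factors, for an explicit function $N_{ess}$ with five regimes.
In this work, we prove that theorem by a shorter and more elementary route.

\subsection{Our Contributions}

The theorem belongs to~\cite{YGH25}, and our contribution is the proof. It makes three simplifications.

First, we rewrite the rate through one function $d(x)$, which can be read as the number of coordinates of an $x$-dimensional local average that a terminal is able to convey.
Both bounds are proved in terms of $d$, so the five regimes are never enumerated.

Second, we estimate the wavelet coefficients directly, with no reduction to distribution estimation.
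A terminal subtracts the current public estimate from its local average, and reports at most one randomly sampled coordinate from each of a few blocks.
Only the size and the number of these blocks change between sparse and dense samples.

Third, we bound the effect of a message by one inequality for conditional expectations.
The rare large values of a likelihood ratio are simply split off in $L^2$.
Hence we need neither a balls and bins analysis nor conditioning on a good event.

Besides elementary inequalities, the proof uses only the textbook facts in Section~\ref{sec:pre}.

\subsection{Comparisons with Related Works}

Before~\cite{YGH25}, optimal rates were known for dense samples~\cite{SvZ20,ZS22}, for density estimation with $n=1$~\cite{BHO20,ACST21}, and for the Gaussian sequence model~\cite{ZL18,CW21}.
We know of no proof for all regimes other than that of~\cite{YGH25}.
We keep its assumptions, its truncation of the wavelet coefficients and its family of hypotheses.
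The use of wavelet sparsity goes back to~\cite{ACST21}.

The parts of our protocol are familiar from other settings.
The update is a Robbins--Monro recursion~\cite{RM51}.
Such recursions have been driven by unbiased quantizers in optimization~\cite{QSGD} and by one-bit residuals in mean estimation~\cite{KD19}.
The quantizer is Maurey's sampling, which appears as the cross-polytope scheme in~\cite{vqSGD}.
Dividing an alphabet among several terminals is a device of~\cite{ACT20}, and dyadic scales are assigned to different agents in~\cite{LS26}.
Our random blocks are a form of the hashing used for $n=1$ in, for instance,~\cite{YGH24}.
The observation made here is that one combination of these parts is nearly optimal from sparse to dense samples.

Our lower bound, like that of~\cite{YGH25}, follows the strategy of~\cite{BHO20,ACST20}.
Lemma~\ref{lem:quant} consists of their two bounds for quantized observations, with a tail term added.
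Lemma~\ref{lem:mart} is a squared-loss variant of~\cite[Theorem~1]{ACST20}, in which a martingale replaces a Hellinger distance inequality.

\subsection{Problem Formulation}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, $\log$ for the binary logarithm and $\ln$ for the natural one.
The relation $a\preceq b$, or $b\succeq a$, means $a\le Cb$ for a constant $C$ that depends only on $r$, $L$, the wavelets and the constants of the model.

Fix $r>\frac12$ and $L>0$, and let $\mathcal F$ be a subset of the Sobolev ball $H^r([0,1],L)$.
Each $f\in\mathcal F$ determines the law $p_f$ of a sample $X=(T,Y)\in\mathcal X=[0,1]\times\mathcal Y$.
There are $N=mn$ independent samples from $p_f$, and encoder $i\in\{1,\dots,m\}$ holds $n$ of them, denoted by $X_i^n$.
We take $N\ge2$, so that $\log N\ge1$.

In an $(m,n,l)$-protocol the encoders speak in order.
Encoder $i$ publishes a randomized function $B_i\in\{0,1\}^l$ of $(X_i^n,B_1,\dots,B_{i-1})$.
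From $B^m=(B_1,\dots,B_m)$, the decoder forms a possibly randomized estimate $\hat f\in H^r([0,1],L)$.
The minimax risk is
\[
R(m,n,l,r)=\inf_{(m,n,l)\text{-protocols}}\ \sup_{f\in\mathcal F}\ \E\Vert\hat f-f\Vert_2^2 .
\]

\section{Main Results}

The effective sample size of~\cite{YGH25} is
\begin{equation}\label{eq:ess}
N_{ess}=\Big\{\Big[(2^lN)^{\frac{2r+1}{2r+2}}\wedge ml\Big]\vee\Big[(ml)^{2r+1}\wedge(lN)^{\frac{2r+1}{2r+2}}\Big]\Big\}\wedge N .
\end{equation}
The following is~\cite[Theorem~1]{YGH25}, with explicit powers in place of unspecified polynomials in $\log N$.
The assumptions are stated in Sections~\ref{sec:upper} and~\ref{sec:lower}, where they are used.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:est}, \ref{as:cell} and~\ref{as:llr}, for all $m$, $n$ and $l\ge1$,
\[
N_{ess}^{-\frac{2r}{2r+1}}\log^{-2}N\ \preceq\ R(m,n,l,r)\ \preceq\ N_{ess}^{-\frac{2r}{2r+1}}\log^{6r}N .
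\]
\end{theorem}

\begin{IEEEproof}
The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $\kappa$ as in~\eqref{eq:d}.
\end{IEEEproof}

\subsection{One Formula from Sparse to Dense Samples}

Define
\begin{equation}\label{eq:d}
\kappa=N_{ess}^{\frac1{2r+1}},\qquad d(x)=x\wedge 2^l\wedge l\Big(1\vee\frac xn\Big)\quad(x>0).
\end{equation}
The rate in Theorem~\ref{thm:main} is $\kappa^{-2r}$.
If every terminal conveys $d(x)$ out of $x$ coefficients, then each coefficient is estimated from $Nd(x)/x$ samples.
The next lemma says that $\kappa$ balances bias and variance for this sample size, unless it is capped by the total number of bits.

\begin{lemma}\label{lem:rate}
We have $1\le\kappa\le ml$ and $\kappa^{2r+1}\le N$. Moreover,
\begin{enumerate}
\item $Nd(x)/x\ge\kappa^{2r+1}$ for $0<x\le\kappa$;
\item if $\kappa<ml$, then $Nd(x)/x\le\kappa^{2r+1}$ for $x\ge\kappa$, and $n\le\kappa^{2r+1}$.
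\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Clearly $1\le N_{ess}\le N$. Let $x\ge1$.
By~\eqref{eq:ess}, $x\le\kappa$ if and only if $x^{2r+1}\le N$ and
\[
\big(x^{2r+2}\le2^lN\text{ and }x^{2r+1}\le ml\big)\quad\text{or}\quad\big(x\le ml\text{ and }x^{2r+2}\le lN\big).
\]
Each alternative implies both $x\le ml$ and $x^{2r+2}\le2^lN$. So $x\le\kappa$ is equivalent to
\[
x\le ml\quad\text{and}\quad x^{2r+1}\le N\wedge\frac{2^lN}{x}\wedge\Big(\frac{lN}{x}\vee ml\Big)=\frac{Nd(x)}{x}.
\]
The last expression is continuous and nonincreasing in $x$. Taking $x=\kappa$ gives $\kappa\le ml$ and 1).
If $\kappa<ml$, then the second inequality fails just above $\kappa$, so it is an equality at $\kappa$.
This gives the first claim in 2), and also $\kappa^{2r+1}\ge N\wedge(lN/\kappa)\ge n$.
\end{IEEEproof}

\subsection{Comparisons with the Previous Proof}

\begin{remark}
The upper bound in~\cite{YGH25} calls on a distribution estimation result with four parts.
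Three of them come from~\cite{YGH24}, where they are built from a one-bit binomial estimator of~\cite{ACLST21}, an adaptive allocation of terminals and a recursion over alphabets.
Section~\ref{sec:upper} replaces this entire chain.
The lower bound in~\cite{YGH25} has an argument for each of the five regimes.
In Section~\ref{sec:lower}, one regime is settled by counting bits and the other four by the single estimate~\eqref{eq:Gamma}.
\end{remark}

\begin{remark}
We allow $l\ge1$, while~\cite{YGH25} takes $l\ge4$.
Our protocol needs only private randomness, and our lower bound also holds with shared randomness.
We have not optimized the powers of $\log N$, and in several regimes the separate arguments of~\cite{YGH25} lose smaller powers.
The assumptions are verified in~\cite{YGH25} for density estimation and for Gaussian, binary, Poisson and heteroskedastic regression.
Those verifications are not part of Theorem~\ref{thm:main}, and we do not repeat them.
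\end{remark}

\section{Preliminary Results for the Proof}\label{sec:pre}

\subsection{Sobolev Spaces and Wavelets}

Fix boundary-corrected Daubechies wavelets on $[0,1]$ with more than $r$ vanishing moments; see~\cite{CDV93} and~\cite[Section~4.3]{GN16}.
For every level $H\ge H_0$, where $H_0\ge0$ is a constant, there are $K=2^H$ orthonormal scaling functions $\phi_{H1},\dots,\phi_{HK}$.
The number of them that are nonzero at any one point is bounded by a constant.
For $f\in H^r([0,1],L)$ and $f_{Hs}=\langle f,\phi_{Hs}\rangle$,
\begin{equation}\label{eq:approx}
\Big\Vert f-\sum_{s=1}^Kf_{Hs}\phi_{Hs}\Big\Vert_2^2\preceq K^{-2r}.
\end{equation}
The ball $H^r([0,1],L)$ is bounded, convex and closed in $L^2$.
In particular, projecting an estimate onto it does not increase the error.

\subsection{Moment Generating Functions}

A random variable $G$ is sub-exponential with parameters $(\nu,\beta)$ if $\E e^{\lambda(G-\E G)}\le e^{\nu^2\lambda^2/2}$ whenever $\beta|\lambda|<1$.
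Hoeffding's lemma~\cite{Hoe63} states that if $G$ lies in an interval of length $2\tau$, then $\E e^{\lambda(G-\E G)}\le e^{\tau^2\lambda^2/2}$ for all real $\lambda$.

\section{Upper Bounds}\label{sec:upper}

The upper bound requires that each coefficient can be estimated from one sample. No further condition is placed on the law of $T$.

\begin{assumption}\label{as:est}
For every level $H$ and every $s\le K=2^H$, there is a statistic $\hat f_{Hs}(X)=h(Y)\phi_{Hs}(T)$ which, under each $p_f$, has mean $f_{Hs}$ and is sub-exponential with parameters $(\sqrt{c_1K},c_2\sqrt K)$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:est}, $R(m,n,l,r)\preceq\kappa^{-2r}\log^{6r}N$.
\end{theorem}

\subsection{The Recursive Estimation Protocol}

\textbf{Preparation:}
Let $A=1200$.
If $\kappa<2^{H_0}A\log^3N$, then the estimate $\hat f=0$ proves the theorem.
Otherwise, let $K=2^H$ be the largest power of two with
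\begin{equation}\label{eq:K}
AK\log^3N\le\kappa\qquad(\text{and recall that }\kappa\le ml\wedge N).
\end{equation}
Put $c=c_2+1$ and $\rho=2c\sqrt K\log N$, and let $\Trunc$ be the Euclidean projection onto the cube $[-\rho,\rho]^K$.
Define
\[
V(X)=\Trunc\big(\hat f_{H1}(X),\dots,\hat f_{HK}(X)\big),\qquad\theta=\E V(X).
\]
Encoder $i$ computes the average $\bar V_i$ of $V$ over its $n$ samples.
The protocol will produce an estimate $\hat\theta$ of $\theta$, and $\hat f$ will be the projection of $\sum_s\hat\theta_s\phi_{Hs}$ onto the Sobolev ball.

If $m<A\log^2N$, one encoder is enough.
Indeed, \eqref{eq:K} then gives $l\ge K\log N$, so encoder~$1$ can send every coordinate of $\bar V_1$ to within $2\rho/N$, and we let $\hat\theta$ be the rounded vector.
For the rest of this subsection, $m\ge A\log^2N$.

\textbf{Random Blocks:}
Let $b$, and then $w$, be the largest powers of two such that
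\begin{equation}\label{eq:bw}
b\le2^{l-1}\wedge\Big(1\vee\frac Kn\Big),\qquad w\le\frac Kb\wedge\frac l{\log(2b)}.
\end{equation}
Both are at least $1$.
Write the indices $1,\dots,K$ in an array with $b$ rows and $K/b$ columns, and apply an independent uniform cyclic shift to each row.
The resulting columns are the \emph{blocks}. We arrange them into $K/(bw)$ \emph{groups} of $w$ blocks.
The shifts take $b\log(K/b)\le K\le ml/2$ fair bits, which the first $\lceil m/2\rceil$ encoders draw and publish.

Two distinct indices share a block with probability at most $1/n$.
Indeed, this probability is zero if $b=1$, and otherwise it is at most $b/K\le1/n$.

\textbf{Quantization:}
Let $\mathcal A=\{\pm2^j\rho:\ j\in\mathbb Z,\ |j|\le\lceil\log(2N)\rceil\}$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$.
For $y\in[-2\rho,2\rho]^K$, let $t$ be the least positive element of $\mathcal A$ with $t\ge\Vert y\Vert_1$. It exists because $K\le N$.
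Define $Q(y)$ to be $t\,\mathrm{sgn}(y_s)e_s$ with probability $|y_s|/t$ for each $s$, and $0$ with the remaining probability.
Either $t<2\Vert y\Vert_1$ or $t\le\rho/N$, so
\begin{equation}\label{eq:Q}
\E Q(y)=y,\qquad\E\Vert Q(y)\Vert_2^2=t\Vert y\Vert_1\le2\Vert y\Vert_1^2+\frac{\rho^2}{N^2}.
\end{equation}
For a block $I$, we write $y_I$ for $y$ with its coordinates outside $I$ set to zero.

\textbf{Rounds of Correction:}
Put
\[
M=\frac{|\mathcal A|K}{bw},\qquad J=\Big\lfloor\frac m{2M}\Big\rfloor,\qquad\eta=\frac{\log N}J,\qquad\theta^0=0 .
\]
There are $J$ rounds. Round $j$ uses $M$ fresh encoders, one for each pair of a group and an amplitude $a\in\mathcal A$.
For each block $I$ in its group, encoder $i$ draws $Q\big((\bar V_i-\theta^{j-1})_I\big)$.
If the outcome is $ae_s$, where $a$ is its own amplitude, it reports the position of $s$ in $I$. Otherwise it reports a blank.
A report has $b+1\le2b$ possible values, so the message takes $w\log(2b)\le l$ bits.

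Let $g^j$ be the sum of the vectors $ae_s$ reported in round $j$.
The later encoders and the decoder compute
\[
\theta^j=\Trunc(\theta^{j-1}+\eta g^j).
\]
The final estimate is $\hat\theta=\theta^J$.

\subsection{Error Analysis}

The parameters enter the analysis through two inequalities, which are checked in Appendix~\ref{app:par}.

\begin{lemma}\label{lem:par}
If $m\ge A\log^2N$, then $J\ge5b\log N$ and $\eta/n\preceq\kappa^{-2r-1}\log^3N$.
\end{lemma}

\begin{lemma}\label{lem:mean}
The protocol satisfies $\E\Vert\hat\theta-\theta\Vert_2^2\preceq\rho^2\kappa^{-2r-1}\log^3N$.
\end{lemma}

\begin{IEEEproof}
Let $\xi$ have the law of $\bar V_i-\theta$ and be independent of everything else.
The vector $V(X)$ has a bounded number of nonzero coordinates, so $\Vert V(X)\Vert_1\preceq\rho$. Hence
\[
\Vert\theta\Vert_2\preceq\rho,\qquad\Vert\xi\Vert_1\preceq\rho,\qquad\E\Vert\xi\Vert_2^2\preceq\rho^2/n .
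\]
If $m<A\log^2N$, the error is $\preceq\rho^2/n+K\rho^2/N^2\preceq m\rho^2/N$, which suffices since $N\ge\kappa^{2r+1}$.

Now let $m\ge A\log^2N$, and put $\omega=\sum_I\E[\Vert\xi_I\Vert_1^2\mid\text{shifts}]$, the sum being over all blocks.
Expanding the squares and using the probability of sharing a block, we get
\begin{equation}\label{eq:omega}
\E\omega\le\E\Vert\xi\Vert_2^2+\frac1n\E\Vert\xi\Vert_1^2\preceq\frac{\rho^2}n .
\end{equation}

Let $\E'$ denote expectation given all messages before round $j$, and let $\Delta=\theta-\theta^{j-1}$.
Under $\E'$ the encoders of round $j$ are independent, and each residual $\bar V_i-\theta^{j-1}$ has the law of $\xi+\Delta$.
Every possible nonzero outcome on a block is assigned to exactly one of these encoders. Therefore
\[
\E'g^j=\sum_I\E'Q\big((\xi+\Delta)_I\big)=\Delta .
\]
The variance of $g^j$ is at most the sum of the second moments of the encoders' contributions, and the vectors reported by one encoder are orthogonal.
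By~\eqref{eq:Q} and $\Vert\Delta_I\Vert_1^2\le b\Vert\Delta_I\Vert_2^2$, it follows that
\[
\E'\Vert g^j-\Delta\Vert_2^2\le\sum_I\E'\big\Vert Q\big((\xi+\Delta)_I\big)\big\Vert_2^2\le4b\Vert\Delta\Vert_2^2+4\omega+\frac{\rho^2}N .
\]
Since $\theta$ lies in the cube, $\Trunc$ does not increase the distance to $\theta$.
Also $(1+4b)\eta\le1$ by Lemma~\ref{lem:par}. Thus
\[
\E'\Vert\theta^j-\theta\Vert_2^2\le(1-\eta)^2\Vert\Delta\Vert_2^2+\eta^2\E'\Vert g^j-\Delta\Vert_2^2
\le(1-\eta)\Vert\theta^{j-1}-\theta\Vert_2^2+\eta^2\Big(4\omega+\frac{\rho^2}N\Big).
\]
Take expectations and iterate. By~\eqref{eq:omega} and $\eta J=\log N$,
\[
\E\Vert\theta^J-\theta\Vert_2^2\le e^{-\eta J}\Vert\theta\Vert_2^2+\eta\Big(4\E\omega+\frac{\rho^2}N\Big)\preceq\rho^2\Big(\frac1N+\frac\eta n\Big).
\]
Lemma~\ref{lem:par} and $N\ge\kappa^{2r+1}$ finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
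It remains to account for the truncation.
Let $G=\hat f_{Hs}(X)/(c\sqrt K)$.
Assumption~\ref{as:est} and $|f_{Hs}|\le\Vert f\Vert_2\preceq1$ give $\E e^{|G|}\le\E e^G+\E e^{-G}\preceq1$.
Since $u\vee0\le e^u$,
\[
|\theta_s-f_{Hs}|\le c\sqrt K\,\E\big[(|G|-2\log N)\vee0\big]\preceq\sqrt KN^{-2}.
\]
So $\sum_s(\theta_s-f_{Hs})^2\preceq N^{-2}\le\kappa^{-2r}$.
By~\eqref{eq:approx}, Lemma~\ref{lem:mean} and the choice of $K$,
\[
\E\Vert\hat f-f\Vert_2^2\preceq K^{-2r}+\kappa^{-2r}+K\kappa^{-2r-1}\log^5N\preceq\kappa^{-2r}\big(\log^{6r}N+\log^2N\big).
\]
This proves the theorem, because $6r>2$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

We use the hypotheses of~\cite{YGH25}. For a power of two $k$ and $z\in\{\pm1\}^k$, let
\[
f_z=C_0+\epsilon k^{-r-\frac12}\sum_{s=1}^kz_s\psi^k_s ,
\]
where $\psi_s^k$ is a rescaled wavelet of unit $L^2$ norm supported in $[\frac{s-1}k,\frac sk]$.
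The constants $C_0$ and $\epsilon>0$ belong to the model and are such that every $f_z$ lies in $\mathcal F$.
The only property of $\psi_1^k,\dots,\psi_k^k$ used below is their orthonormality.
Write $p_z=p_{f_z}$, and call $[\frac{s-1}k,\frac sk]\times\mathcal Y$ the $s$-th \emph{cell}.
The following assumptions are made for all $k$, $z$ and $s$.

\begin{assumption}\label{as:cell}
Under $p_z$, the $s$-th cell has probability $1/k$, and the conditional law of $X$ on this cell depends on $z$ only through $z_s$. It is denoted by $p_{s,z_s}$.
\end{assumption}

\begin{assumption}\label{as:llr}
Let $L_{s,z_s}=\ln(p_{s,-z_s}/p_{s,z_s})$.
For $X\sim p_{s,z_s}$, the variable $L_{s,z_s}(X)$ is sub-exponential with parameters $(\sqrt{C_1}k^{-r},C_2k^{-r})$, and $|\E L_{s,z_s}(X)|\le C_3k^{-2r}$.
\end{assumption}

In particular, $L_{s,z_s}$ is almost surely finite for both signs, so the laws $p_z$ are mutually absolutely continuous.

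\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:cell} and~\ref{as:llr}, $R(m,n,l,r)\succeq\kappa^{-2r}\log^{-2}N$.
\end{theorem}

\subsection{Lower Bounding by Posterior Means}

Fix a protocol, and let $f=f_Z$ with $Z$ uniform on $\{\pm1\}^k$.
Since we bound the Bayes risk, we may condition on any shared randomness and on the randomness of the decoder.
Put $\hat Z_s=\epsilon^{-1}k^{r+\frac12}\langle\hat f-C_0,\psi_s^k\rangle$.
By Bessel's inequality and the optimality of the posterior mean,
\begin{equation}\label{eq:bayes}
\E\Vert\hat f-f_Z\Vert_2^2\ge\epsilon^2k^{-2r-1}\E\Vert\hat Z-Z\Vert_2^2\ge\epsilon^2k^{-2r-1}(k-\Phi),\qquad\Phi=\E\big\Vert\E[Z\mid B^m]\big\Vert_2^2 .
\end{equation}
So we want $\Phi\le k/2$ for a $k$ not much larger than $\kappa$.
This takes three lemmas, all proved in Appendix~\ref{app:lower}.
The first limits how far a short message can move a mean.

\begin{lemma}\label{lem:quant}
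Let $U=(U_1,\dots,U_k)$ be square integrable, with coordinates that are independent and centered given some random variable $S$.
Let $B$ be any random variable on the same space with at most $2^q$ values. Then, for every $\tau>0$,
\begin{align}
\E\big\Vert\E[U\mid B]\big\Vert_2^2&\le(k\wedge2^q)\max_s\E U_s^2,\label{eq:q1}\\
\E\big\Vert\E[U\mid B]\big\Vert_2^2&\le3q\tau^2+2\sum_{s=1}^k\E\big[U_s^2\one_{|U_s|>\tau}\big].\label{eq:q2}
\end{align}
\end{lemma}

Next consider one terminal with samples $X^n=(X_1,\dots,X_n)$ drawn from $p_z$, and write $\E_z$ for the expectation.
Let $z^{(s)}$ be $z$ with its $s$-th sign flipped, and define
\[
U_s=\frac{p^n_{z^{(s)}}(X^n)}{p^n_z(X^n)}-1=e^{\Lambda_s}-1,\qquad\Lambda_s=\sum_{j:\ X_j\in\text{ cell }s}L_{s,z_s}(X_j).
\]
Given the list $S$ of the cells containing $X_1,\dots,X_n$, the $U_s$ depend on disjoint sets of independent samples, and each factor $e^{L_{s,z_s}(X_j)}$ has mean one.
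Thus Lemma~\ref{lem:quant} applies to this vector $U$. Let
\[
\Gamma=\sup_{z,B}\ \E_z\big\Vert\E_z[U\mid B]\big\Vert_2^2,
\]
where $B$ ranges over all randomized $l$-bit functions of $X^n$.
The second lemma passes from one terminal to the interactive protocol, and the third bounds the right sides of~\eqref{eq:q1} and~\eqref{eq:q2}.

\begin{lemma}\label{lem:mart}
$\Phi\le m\Gamma/4$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\sigma^2=k^{-2r}(1\vee n/k)$.
There is a constant $c_0>0$ such that, if $k\ge2$ and $\sigma\log k\le c_0$, then for some $0<\tau\preceq\sigma\log k$ and all $z$ and $s$,
\[
\E_zU_s^2\preceq nk^{-2r-1},\qquad\E_z\big[U_s^2\one_{|U_s|>\tau}\big]\preceq\sigma^2/k .
\]
\end{lemma}

\subsection{Proof for All Regimes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the least power of two with $k\ge A'\kappa\log^{1/r}N$, where $A'\ge6$ is a constant.
Since $\kappa\le N$ and $1/r<2$, we have $\log k\le\log(2A')+3\log N$. Hence
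\[
\delta:=(\kappa/k)^r\log k\le(A')^{-r}\big(\log(2A')+3\big),
\]
which is as small as we wish for large $A'$.

If $\kappa=ml$, apply~\eqref{eq:q2} to the vector $Z$ and the transcript $B^m$, with $\tau=1$ and $q=ml$.
This gives $\Phi\le3ml\le k/2$.

If $\kappa<ml$, then $n\le\kappa^{2r+1}$ by Lemma~\ref{lem:rate}.
So $\sigma\le(\kappa/k)^r$, and $\sigma\log k\le\delta\le c_0$ for large $A'$.
Lemmas~\ref{lem:quant} and~\ref{lem:tail} yield
\begin{equation}\label{eq:Gamma}
\Gamma\preceq\big[(k\wedge2^l)\,nk^{-2r-1}\big]\wedge\big[l\sigma^2\log^2k\big]\le nk^{-2r-1}d(k)\log^2k ,
\end{equation}
where we used $\sigma^2=nk^{-2r-1}(1\vee k/n)$.
By Lemmas~\ref{lem:mart} and~\ref{lem:rate},
\[
\frac\Phi k\preceq\frac{Nd(k)}k\,k^{-2r-1}\log^2k\le\Big(\frac\kappa k\Big)^{2r+1}\log^2k\le\delta^2 .
\]
The implied constant does not depend on $A'$, so again $\Phi\le k/2$ for large $A'$.

In both cases, \eqref{eq:bayes} gives $R(m,n,l,r)\ge\frac12\epsilon^2k^{-2r}\succeq\kappa^{-2r}\log^{-2}N$.
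\end{IEEEproof}

\appendices

\section{Parameters of the Protocol in Section~\ref{sec:upper}}\label{app:par}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:par}]
We have $\log(2b)\le2\log N$ and $|\mathcal A|\le14\log N$.
By~\eqref{eq:K} and~\eqref{eq:bw}, $m/b\ge m\wedge(N/K)\ge A\log^2N$ and $ml/K\ge A\log^3N$.
The maximality of $w$ therefore gives
\[
\frac{mw}K\ge\frac12\Big(\frac mb\wedge\frac{ml}{2K\log N}\Big)\ge\frac A4\log^2N .
\]
So $m/(2M)\ge\frac A{112}b\log N\ge10b\log N$, and $J\ge m/(4M)\ge5b\log N$.

Next, $bw\ge d(K)/(8\log N)$. This is clear if $b=2^{l-1}$.
Otherwise $2b>1\vee(K/n)$, and it follows from $bw\ge\frac12\big(K\wedge\frac{lb}{2\log N}\big)$.
Hence, by Lemma~\ref{lem:rate},
\[
\frac\eta n\le\frac{4M\log N}N\preceq\frac{K\log^2N}{Nbw}\preceq\frac{K\log^3N}{Nd(K)}\le\kappa^{-2r-1}\log^3N ,
\]
as claimed.
\end{IEEEproof}

\section{Proof of the Lemmas in Section~\ref{sec:lower}}\label{app:lower}

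Sums over $y$ below run over the values of a message that have positive probability.

\subsection{Proof of Lemma~\ref{lem:quant}}

Let $v=\max_s\E U_s^2$. Jensen's inequality gives the bound $kv$.
The $U_s$ are orthogonal, so Bessel's inequality gives $\sum_s(\E[U_s\one_{B=y}])^2\le v\,\PP[B=y]$.
Dividing by $\PP[B=y]$ and summing over $y$ gives the bound $2^qv$. This proves~\eqref{eq:q1}.

For~\eqref{eq:q2}, write $U=U'+U''$, where $U_s'$ and $U_s''$ are $U_s\one_{|U_s|\le\tau}$ and $U_s\one_{|U_s|>\tau}$, each minus its conditional mean given $S$.
Then
\[
\E\big\Vert\E[U''\mid B]\big\Vert_2^2\le\E\Vert U''\Vert_2^2\le\sum_s\E\big[U_s^2\one_{|U_s|>\tau}\big].
\]
Hoeffding's lemma, applied to each coordinate given $S$, shows that $\E e^{\langle u,U'\rangle}\le e^{\tau^2\Vert u\Vert_2^2/2}$ for all $u\in\mathbb R^k$.
Let $\mu_y=\E[U'\mid B=y]$, so that $\E\langle\mu_B,U'\rangle=\E\Vert\mu_B\Vert_2^2$. By Jensen's inequality,
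\[
\exp\frac{\E\Vert\mu_B\Vert_2^2}{2\tau^2}
\le\E\exp\frac{2\langle\mu_B,U'\rangle-\Vert\mu_B\Vert_2^2}{2\tau^2}
\le\sum_y\E\exp\frac{2\langle\mu_y,U'\rangle-\Vert\mu_y\Vert_2^2}{2\tau^2}\le2^q .
\]
So $\E\Vert\mu_B\Vert_2^2\le2q\tau^2\ln2$.
Now~\eqref{eq:q2} follows from $\Vert u+u'\Vert_2^2\le2\Vert u\Vert_2^2+2\Vert u'\Vert_2^2$ and $4\ln2<3$.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:mart}}

Let $P_{i,z}$ be the law of $B_i$ given $B_1,\dots,B_{i-1}$ and $Z=z$, and put
\[
\chi_{i,s}(z)=\sum_y\frac{\big(P_{i,z^{(s)}}(y)-P_{i,z}(y)\big)^2}{P_{i,z}(y)} .
\]
Given $Z$, the samples $X_i^n$ are independent of the earlier messages.
So, once these messages are fixed, $P_{i,z}$ is the law under $p_z^n$ of a randomized $l$-bit function $B$ of $X^n$, and this function does not depend on $z$.
Hence the $P_{i,z}$ have a common support, and $P_{i,z^{(s)}}(y)-P_{i,z}(y)=\E_z[U_s\one_{B=y}]$. Consequently
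\begin{equation}\label{eq:chi}
\sum_{s=1}^k\chi_{i,s}(z)=\E_z\big\Vert\E_z[U\mid B]\big\Vert_2^2\le\Gamma .
\end{equation}

Fix $s$. Let $\mathcal G_i$ be generated by $(Z_{s'})_{s'\ne s}$ and $B_1,\dots,B_i$.
Then $W_i=\E[Z_s\mid\mathcal G_i]$ is a martingale with $W_0=0$.
Given $\mathcal G_{i-1}$, let $\pi_\pm$ be the probabilities of $Z_s=\pm1$, let $P_\pm$ be the corresponding laws of $B_i$, and let $P=\pi_+P_++\pi_-P_-$.
Bayes' rule gives
\[
W_i-W_{i-1}=2\pi_+\pi_-\frac{P_+(B_i)-P_-(B_i)}{P(B_i)} .
\]
We have $2\pi_+\pi_-\le\frac12$, and $1/P\le\pi_+/P_++\pi_-/P_-$ by convexity. Therefore
\[
\E\big[(W_i-W_{i-1})^2\mid\mathcal G_{i-1}\big]
\le\frac14\sum_y\big(P_+(y)-P_-(y)\big)^2\Big(\frac{\pi_+}{P_+(y)}+\frac{\pi_-}{P_-(y)}\Big)
=\frac14\E\big[\chi_{i,s}(Z)\mid\mathcal G_{i-1}\big].
\]
By Jensen's inequality and the orthogonality of martingale increments,
\[
\E\big(\E[Z_s\mid B^m]\big)^2\le\E W_m^2\le\frac14\sum_{i=1}^m\E\chi_{i,s}(Z).
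\]
Summing over $s$ and using~\eqref{eq:chi} proves the lemma.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $C=C_3+C_1/2$, and fix $\gamma>0$ with $C_2\gamma<1$ and $C\gamma^2\le1$.
Put $c_0=\gamma/4$ and $\alpha=\sigma/\gamma$, so that $\alpha\le\alpha\log k\le\frac14$.
Let $1\le|\lambda|\le1/\alpha$. Then $|\lambda|\le\gamma k^r$.
Assumption~\ref{as:llr} and the inequality $e^u\le1+2u$ on $[0,1]$ give, for $X\sim p_{s,z_s}$,
\[
\E e^{\lambda L_{s,z_s}(X)}\le\exp(C\lambda^2k^{-2r})\le1+2C\lambda^2k^{-2r}.
\]
The $n$ samples are independent and each falls in cell $s$ with probability $1/k$, so
\begin{equation}\label{eq:mgf}
\E_ze^{\lambda\Lambda_s}\le\big(1+2C\lambda^2k^{-2r-1}\big)^n\le\exp\big(2C\lambda^2nk^{-2r-1}\big)\le e^2 .
\end{equation}
Taking $\lambda=2$, and noting that the exponent is at most $2$, we get $\E_zU_s^2=\E_ze^{2\Lambda_s}-1\preceq nk^{-2r-1}$.

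Taking $\lambda=\pm1/\alpha$ in~\eqref{eq:mgf} shows that $G=|\Lambda_s|/\alpha$ satisfies $\E_ze^G\le2e^2$.
Note that $|U_s|\le e^{\alpha G}-1$, and let $\tau=4\alpha\ln k$.
If $G\le2\ln k$, then $\alpha G\le1$ and $|U_s|\le2\alpha G\le\tau$.
If $G>2\ln k$, we use $e^{\alpha G}-1\le4\alpha(e^{G/4}-1)$, which holds by convexity since $4\alpha\le1$. It gives
\[
U_s^2\le16\alpha^2e^{G/2}\le16\alpha^2e^G/k .
\]
Hence $\E_z[U_s^2\one_{|U_s|>\tau}]\le32e^2\alpha^2/k\preceq\sigma^2/k$.
\hfill\IEEEQED

\end{document}
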